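\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,framed,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qi}{\mathrm{qi}}
\newcommand{\sdv}{\mathop{\mathrm{sd}}}

\title{A Short Proof of Generalization for Adaptively-chosen Estimators\\ via a Stable Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who picks each estimator after seeing the values of earlier ones can overfit a dataset. Feldman and Steinke showed that this can be prevented at a cost in samples of about $\sqrt{k}$ for $k$ arbitrary estimators: with high probability, every answer lies in the interquartile interval that its estimator has on fresh data. Their proof combines the exponential mechanism, advanced composition and a transfer theorem for differential privacy.

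We give an elementary proof that needs none of the three. The algorithm is a binary search in which each comparison is decided by one toss of a biased coin. The analysis consists of an inequality about that coin and one application of Cauchy--Schwarz. It also gives a smaller sample complexity than the original theorem: for estimators that read $t$ points and take $r$ values, and for every failure probability $\beta\le 1/2$, it suffices to have $O\big(t\sqrt{k\log r\log(1/\beta)}+t\log(1/\beta)\big)$ samples.
\end{abstract}

\section{Introduction}

The usual guarantees for an estimator assume that it was chosen independently of the data. This assumption fails once a dataset is used a second time by someone who has seen the first result. Dwork, Feldman, Hardt, Pitassi, Reingold, and Roth \cite{DFHPRR15a} model the situation as a dialogue. An algorithm holds $n$ i.i.d.\ samples from an unknown distribution $\cP$ on a domain $\X$. An analyst asks it $k$ questions about $\cP$, each of which may depend on the answers so far. Reserving new samples for each question makes $n$ linear in $k$, and growth like $\sqrt k$ is necessary in the worst case \cite{HU14,SU15}.

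Feldman and Steinke \cite{FS17} attained the $\sqrt k$ rate for arbitrary estimators $\phi:\X^t\to T$, where $T\subset\R$ has at most $r$ elements. Their main theorem \cite[Theorem 1.3]{FS17} gives an efficient algorithm that uses
\begin{equation}\label{eq:fs}
n=O\left(t\sqrt{k\log(1/\beta)}\,\log(kr/\beta)\right)
\end{equation}
samples and, with probability at least $1-\beta$, answers every query $\phi$ with a point in the interquartile interval of $\phi(\cP^t)$. The purpose of this paper is to give a short proof of that theorem from first principles.

\subsubsection*{Previous Work}

The original proof has three ingredients. The first is the privacy and accuracy of the exponential mechanism \cite{MT07}, which selects an approximate median of the values of $\phi$ on disjoint subsamples. The second is the advanced composition theorem \cite{DRV10,BS16}, which bounds the privacy loss of all $k$ answers. The third is a transfer theorem, proved by the monitor argument of \cite{BNSSSU16}, which turns privacy and empirical accuracy into accuracy for $\cP$.

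There are two known ways to lighten the third ingredient, and they give the simplest proofs that we are aware of. Jung, Ligett, Neel, Roth, Sharifi-Malvajerdi, and Shenfeld \cite{JLNRSS20} prove the transfer theorem by studying the posterior distribution of the dataset. Feldman and Steinke themselves \cite[Section 4.2]{FS17} handle well-concentrated estimators by resampling a single subsample, and point out that a preliminary median makes any estimator well concentrated. The second argument is the closest ancestor of ours. Both still need a private median algorithm and advanced composition.

Blanc \cite[Theorem 4]{Bla25} avoids differential privacy. He runs a binary search on subsampled votes and uses $O(t\sqrt{k\log r}\,\log(k\log(r)/\beta))$ samples, which is incomparable with \eqref{eq:fs}. His analysis goes through a notion of KL stability, a mutual information bound and a direct product theorem. Dagan and Kur \cite[Corollary 1.3]{DK22} answer $k$ statistical queries to constant accuracy with $O(\sqrt{k\log(1/\beta)})$ samples, provided that $\log(1/\beta)\le k/\mathrm{polylog}(k)$. They add bounded noise, prove privacy by a concentration inequality for heavy-tailed martingales, and then apply a transfer theorem.

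\subsubsection*{Our Results}

We prove the theorem in the more general form of \cite[Section 4.1]{FS17}, where the range may change from query to query. Following that paper, for a distribution $\mathcal{E}$ on $\R$ we write
\[
\qi_{\mathcal{E}}(a,b)\doteq\Big\{v\in\R~:~\Pr_{Y\sim\mathcal{E}}[Y\le v]>a\ \text{ and }\ \Pr_{Y\sim\mathcal{E}}[Y<v]<b\Big\},
\]
and call $\qi_{\mathcal{E}}(1/4,3/4)$ the \emph{interquartile interval} of $\mathcal{E}$.

\begin{thm}\label{thm:main}
Let $t,k,r\in\mathbb{N}$ with $r\ge2$, let $\beta\in(0,1)$, and let
\[
n\ \ge\ n_0\doteq t\left(65\sqrt{k\lceil\log_2 r\rceil\ln(4/\beta)}+29\ln(4/\beta)\right).
\]
There is an efficient algorithm $M$ that holds a dataset $S\in\X^n$ and returns answers $v_j\in T_j$ to $k$ adaptively-chosen queries $\phi_j:\X^t\to T_j$, where $T_j\subset\R$ and $|T_j|\le r$, such that for every analyst and every distribution $\cP$ on $\X$,
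\[
\Pr_{S\sim\cP^n,\,M}\left[\forall j\in[k]\quad v_j\in\qi_{\phi_j(\cP^t)}\left(\frac14,\frac34\right)\right]\ge1-\beta .
\]
\end{thm}

We add two comments on this statement.

\emph{Sample complexity:} Since $\sqrt{\lceil\log_2r\rceil}\le2\ln r$ and $\ln(4/\beta)\le2\ln(r/\beta)$, we have
\[
n_0\le 200\,t\sqrt{k\ln(4/\beta)}\,\ln(kr/\beta).
\]
The explicit bound behind \eqref{eq:fs} is $640\,t\sqrt{\max\{k,16\}\ln(256/\beta)}\,\ln(kr/\beta)$, so Theorem \ref{thm:main} contains the original theorem for all values of the parameters. (For $r=1$ there is nothing to prove.) The saving is a by-product, and we make no claim that the bound is the best available. When $\beta$ is not too small, the same order of growth follows from \cite{DK22} and binary search.\footnote{We have not compared our bound or our proof with the recent statistical-query mechanism of Lyu that is applied in \cite[Appendix E]{CS26}.}

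\emph{Scope:} The additive error bounds \cite[Theorems 1.1 and 1.2]{FS17} follow from Theorem \ref{thm:main} by rounding (Corollary \ref{cor:sd}). We do not treat the separate results of \cite{FS17} on verification queries and private multiplicative weights, and we claim no privacy guarantee for our algorithm.

\subsubsection*{Techniques}

The proof is best seen as a cheaper union bound. Suppose that an analyst learns $K$ bits about $m$ independent samples and then names a set of probability at most $\rho$. A given sample lies in that set with probability at most $2^K\rho$, because there are only $2^K$ transcripts. This is the description length argument of \cite{DFHPRR15b}. We replace each bit by the toss of a coin whose bias depends smoothly on the samples, and the bound becomes
\begin{equation}\label{eq:soft}
\sqrt{(1+\pi^2/m^2)^K\rho}\,.
\end{equation}
Thus $K$ can be of order $m^2\log(1/\rho)$.

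The coin decides whether a fraction $f$ of the samples is small or large. It shows $1$ with probability $\sin^2\theta$, where $\theta$ moves linearly from $0$ to $\pi/2$ as $f$ moves from $1/4$ to $3/4$. Outside this range the coin is deterministic. A binary search driven by it therefore \emph{always} ends in the empirical interquartile interval, and there is no noise to control and no union bound over the queries.

The price is that the likelihood ratio between neighboring datasets can be infinite. So we do not compare the two neighboring coins with each other. We compare each with their \emph{average}, which does not depend on the sample in which the datasets differ. The second moment of this likelihood ratio is at most $1+\pi^2/m^2$, these bounds multiply along the transcript, and Cauchy--Schwarz gives \eqref{eq:soft}.

Finally, we let each of the $m$ samples be a group of $O(\log(1/\beta))$ subsamples and evaluate $\phi$ on a group by taking a median. A wrong answer then names a set of probability $\mathrm{poly}(\beta)$ that contains a quarter of the groups. By \eqref{eq:soft} and Markov's inequality, this is unlikely.

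The individual steps have precedents. The preliminary median, the focus on a single sample and the binary search all appear in \cite{FS17}, where the last is described as folklore. Dagan and Kur \cite{DK22} used bounded noise to avoid a union bound over queries. Comparison with an auxiliary process that ignores one sample is the basis of the leave-one-out stability of \cite{FS18}. Blanc \cite{Bla25} smooths such a process to cope with vanishing probabilities, and the conference version of his paper uses a leave-one-out $\chi^2$ divergence. Multiplying moments of likelihood ratios and then changing measure is the standard use of R\'enyi divergence \cite{BS16,EGI21}. The angle $\theta$ is the classical arcsine parametrization of a coin; see \cite{FaS19} for related bounded noise that minimizes Fisher information. The first inequality in Lemma \ref{lem:coin} is the usual comparison of triangular discrimination with Hellinger distance \cite{Top00}. Our contribution is the pairing of this coin with the averaged reference process, which lets one second-moment computation replace all three ingredients of the original proof. No result from these papers is used below.

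\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and use $\ind(E)$ for the indicator of a condition $E$. All sets and functions are assumed measurable. The distribution of $\phi(X)$ for $X\sim\cP^t$ is written $\phi(\cP^t)$. For $s\in\Z^m$ and $\psi:\Z\to\{0,1\}$ we put $s[\psi]\doteq\frac1m\sum_{i\in[m]}\psi(s_i)$. In ratios of probabilities we use the convention $0/0=0$; whenever one of our denominators vanishes, so does its numerator.

The \emph{half-lines at} $v$ are $(-\infty,v]$ and $[v,\infty)$. By definition, $v$ lies in the interquartile interval of a distribution exactly when both half-lines at $v$ have probability greater than $1/4$.

\subsection{Adaptivity}

The interaction has $k$ rounds. In round $j$ the analyst sends a pair $(T_j,\phi_j)$ and $M$ returns $v_j\in T_j$. The analyst may know $\cP$, but learns about the dataset only through the answers. Its own randomness is independent of the dataset and of the randomness of $M$. By conditioning on it, we may assume that the analyst is deterministic, so that $(T_j,\phi_j)$ is a fixed function of $v_1,\dots,v_{j-1}$.

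\section{Approximate Median}

In this section we define the coin and prove its two properties: it is accurate enough to drive a binary search, and it is stable. For $f\in[0,1]$ let
\[
\theta(f)\doteq\begin{cases}0& f\le1/4,\\ \pi\,(f-1/4)&1/4<f<3/4,\\ \pi/2&f\ge3/4,\end{cases}
\]
and let $p_f$ be the distribution on $\{0,1\}$ given by
\[
p_f(0)\doteq\cos^2\theta(f),\qquad p_f(1)\doteq\sin^2\theta(f).
\]
The outcome $1$ is possible only if $f>1/4$, and the outcome $0$ only if $f<3/4$.

Given a finite set $T\subset\R$ and values $y\in T^m$, the procedure $\mathrm{Search}(T,y)$ starts with $I=T$ and repeats the following steps until $I$ has a single element, which it outputs.
\begin{enumerate}
\item Let $x$ be the $\lceil|I|/2\rceil$-th smallest element of $I$, and let $f$ be the fraction of indices $i$ with $y_i\le x$.
\item Toss the coin $p_f$. On outcome $1$, replace $I$ by $I\cap(-\infty,x]$. On outcome $0$, replace $I$ by $I\cap(x,\infty)$.
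\end{enumerate}
It makes at most $\lceil\log_2|T|\rceil$ tosses.

\begin{lem}\label{lem:search}
With probability $1$, each half-line at the output of $\mathrm{Search}(T,y)$ contains $y_i$ for more than $m/4$ indices $i$.
\end{lem}
\begin{proof}
We maintain the invariant that more than $m/4$ of the values are at most $\max I$ and more than $m/4$ are at least $\min I$. It holds for $I=T$. Outcome $1$ changes only $\max I$, which becomes $x$, and requires $f>1/4$. Outcome $0$ changes only $\min I$, which becomes the successor of $x$ in $T$, and requires $1-f>1/4$. So both outcomes preserve the invariant.
\end{proof}

\begin{lem}\label{lem:coin}
Let $f,g\in[0,1]$ and $q=(p_f+p_g)/2$. Then
\[
\sum_{b\in\{0,1\}}\frac{p_f(b)^2}{q(b)}\le1+\pi^2(f-g)^2 .
\]
\end{lem}
\begin{proof}
Expanding $p_f=q+(p_f-p_g)/2$, and then using $(\sqrt x+\sqrt y)^2\le2(x+y)$, we get
\[
\sum_b\frac{p_f(b)^2}{q(b)}
=1+\sum_b\frac{\big(p_f(b)-p_g(b)\big)^2}{2\big(p_f(b)+p_g(b)\big)}
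\le1+\sum_b\left(\sqrt{p_f(b)}-\sqrt{p_g(b)}\right)^2 .
\]
The last sum is the squared distance between the points of the unit circle at angles $\theta(f)$ and $\theta(g)$. A chord is no longer than its arc, and $|\theta(f)-\theta(g)|\le\pi|f-g|$.
\end{proof}

\section{Generalization from a Stable Coin}

In this section we prove the bound \eqref{eq:soft} for an arbitrary adaptive sequence of tosses, and then deduce Theorem \ref{thm:main}.

\subsection{Generalization for One Sample}

\begin{thm}\label{thm:gen}
Let $\D$ be a distribution on $\Z$. Fix a function $\psi_u:\Z\to\{0,1\}$ for each binary string $u$ of length less than $K$, and a set $B_c\subseteq\Z$ with $\D(B_c)\le\rho$ for each $c\in\{0,1\}^K$. Draw $S\sim\D^m$ and generate $C\in\{0,1\}^K$ one bit at a time, where the bit after the prefix $u$ is a toss of $p_{S[\psi_u]}$. Then, for every $i\in[m]$,
\[
\Pr[S_i\in B_C]\le\sqrt{(1+\pi^2/m^2)^K\rho}\,.
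\]
\end{thm}
\begin{proof}
Condition on all samples other than $Z\doteq S_i$, which still has distribution $\D$. Let $P_z(u)$ be the probability that $C$ begins with $u$ when $Z=z$. Put $f_u\doteq\frac1m\sum_{i'\ne i}\psi_u(S_{i'})$. Whatever $z$ is, the bit after $u$ is drawn either from $p_{f_u}$ or from $p_{f_u+1/m}$.

Let $Q$ be defined like $P_z$, but for the process that draws the bit after $u$ from the average of these two distributions. Then $Q$ does not depend on $z$. By Lemma \ref{lem:coin}, for every $z$ and $u$,
\[
\frac{P_z(u0)^2}{Q(u0)}+\frac{P_z(u1)^2}{Q(u1)}\le\left(1+\frac{\pi^2}{m^2}\right)\frac{P_z(u)^2}{Q(u)} .
\]
Induction on the length gives $\sum_{c\in\{0,1\}^K}P_z(c)^2/Q(c)\le(1+\pi^2/m^2)^K$. By Cauchy--Schwarz,
\begin{align*}
\Pr[Z\in B_C]^2
&=\left(\E_{Z\sim\D}\sum_cP_Z(c)\,\ind(Z\in B_c)\right)^2\\
&\le\left(\E_{Z\sim\D}\sum_c\frac{P_Z(c)^2}{Q(c)}\right)\left(\E_{Z\sim\D}\sum_cQ(c)\,\ind(Z\in B_c)\right)\\
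&\le\left(1+\frac{\pi^2}{m^2}\right)^K\sum_cQ(c)\,\D(B_c)\ \le\ \left(1+\frac{\pi^2}{m^2}\right)^K\rho .
\end{align*}
Take square roots and average over the other samples.
\end{proof}

\subsection{Generalization for Estimators}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set
\[
L\doteq\ln(4/\beta),\qquad K\doteq k\lceil\log_2r\rceil,\qquad \ell\doteq\lceil28L\rceil,\qquad m\doteq\left\lceil\pi\sqrt{K/(2L)}\right\rceil .
\]
Since $L>1$ we have $\ell\le29L$, and so $m\ell t\le t\,(65\sqrt{KL}+29L)=n_0$. A \emph{group} is an element of $\Z\doteq(\X^t)^\ell$, and $\D\doteq(\cP^t)^\ell$ is the distribution of a fresh group. For a query $\phi$ and a group $z$, let $\bar\phi(z)$ be the $\lceil\ell/2\rceil$-th smallest of $\phi(z_1),\dots,\phi(z_\ell)$.

Figure \ref{fig:alg} gives the algorithm. Each query costs $m\ell$ evaluations of $\phi_j$, $m$ medians, $O(m\log r)$ further comparisons and at most $\lceil\log_2r\rceil$ tosses, with one lookup in the sorted set $T_j$ per toss.

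\begin{figure}[ht]
\begin{framed}
\noindent Split the first $m\ell t$ data points into groups $S_1,\dots,S_m\in\Z$.\\
For $j=1,\dots,k$:\\
\hspace*{2em}Get $T_j$ and $\phi_j:\X^t\to T_j$ from the analyst.\\
\hspace*{2em}Answer $v_j=\mathrm{Search}\big(T_j,(\bar\phi_j(S_1),\dots,\bar\phi_j(S_m))\big)$.
\end{framed}
\vspace{-4mm}
\caption{The algorithm $M$.}\label{fig:alg}
\end{figure}

Write $S=(S_1,\dots,S_m)\sim\D^m$, and let $C$ be the string of outcomes of all the tosses. The analyst is deterministic, so the outcomes $u$ seen so far determine the current query $\phi_j$ and the current search point $x$. The next toss has distribution $p_{S[\psi_u]}$, where $\psi_u(z)\doteq\ind(\bar\phi_j(z)\le x)$. After the last answer we pad $C$ to length $K$ using $\psi_u\equiv0$. Thus $C$ is generated as in Theorem \ref{thm:gen}.

Each $c\in\{0,1\}^K$ determines all the queries and answers. Call $c$ \emph{bad} if some $v_j$ is outside the interquartile interval of $\phi_j(\cP^t)$. For a bad $c$, fix such a $j$ and a half-line $H$ at $v_j$ that has probability at most $1/4$ under $\phi_j(\cP^t)$, and put
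\[
B_c\doteq\{z\in\Z:\bar\phi_j(z)\in H\}.
\]
For every other $c$ put $B_c\doteq\emptyset$.

These sets are small. For a bad $c$ and $Z\sim\D$, let $N$ count the values $\phi_j(Z_1),\dots,\phi_j(Z_\ell)$ that lie in $H$. A half-line that contains the median contains at least half of the values, so
\[
\D(B_c)\le\Pr[N\ge\ell/2]\le3^{-\ell/2}\,\E\big[3^N\big]\le3^{-\ell/2}(3/2)^\ell=(3/4)^{\ell/2}\le e^{-4L},
\]
where the last step uses $\ln(4/3)>2/7$. Our choice of $m$ gives $(1+\pi^2/m^2)^K\le e^{2L}$. Theorem \ref{thm:gen} therefore yields $\Pr[S_i\in B_C]\le e^{-L}=\beta/4$ for every $i$.

If $C$ is bad then, by Lemma \ref{lem:search}, $S_i\in B_C$ for more than $m/4$ indices $i$. By Markov's inequality,
\[
\Pr[C\text{ is bad}]\le\frac4m\sum_{i\in[m]}\Pr[S_i\in B_C]\le\beta.\qedhere
\]
\end{proof}

The rounding argument of \cite{FS17} now gives an additive error bound in terms of the standard deviation.

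\begin{cor}\label{cor:sd}
Let $\zeta\in(0,1]$, and let $n\ge n_0$ with $r=\lfloor2/\zeta\rfloor+1$. Given $n$ samples from $\cP$, an efficient algorithm answers $k$ adaptively-chosen queries $\phi_j:\X^t\to[-1,1]$ so that, with probability at least $1-\beta$,
\[
\forall j\in[k]\qquad\left|v_j-\E_{X\sim\cP^t}[\phi_j(X)]\right|\le2\,\sdv(\phi_j(\cP^t))+\zeta .
\]
\end{cor}
\begin{proof}
Round each query down to the grid $\{-1,-1+\zeta,\dots,-1+(r-1)\zeta\}$ and apply Theorem \ref{thm:main}. Let $Y\sim\phi_j(\cP^t)$ have mean $\mu$ and standard deviation $\sigma$. If $v_j$ lies in the interquartile interval of the rounded query, then $\Pr[Y\ge v_j]>1/4$ and $\Pr[Y\le v_j+\zeta]>1/4$. Chebyshev's inequality gives $\Pr[|Y-\mu|>2\sigma]\le1/4$, and hence $\mu-2\sigma-\zeta\le v_j\le\mu+2\sigma$.
\end{proof}

For a statistical query $\psi:\X\to[-1,1]$, take $\phi$ to be the average of $\psi$ over $t$ points. The error bound is then $2\,\sdv(\psi(\cP))/\sqrt t+\zeta$.

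\begin{remark}
The same proof gives answers in $\qi_{\phi_j(\cP^t)}(a,b)$ for any $0\le a<b\le1$, with the factor $O(1/(b-a)^2)$ in sample complexity noted in \cite{FS17}. Let $\bar\phi(z)$ be the $\lceil(a+b)\ell/2\rceil$-th smallest value. A wrong answer now gives a lower half-line of probability at most $a$ or an upper half-line of probability at most $1-b$. In either case $Z\in B_c$ forces $N$ to exceed its mean by at least $(b-a)\ell/2$. Hoeffding's inequality gives $\D(B_c)\le e^{-(b-a)^2\ell/2}$, so it suffices to take $\ell=\lceil8L/(b-a)^2\rceil$.
\end{remark}

\end{document}
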